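# The Exact Privacy Cost of Learning without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that teach a shared classifier one sample at a time, where the whole sequence of shared models must be $\varepsilon$-differentially private. We determine the largest probability with which every sample can remain correctly classified at every later round. Its excess over chance has order $\theta=\min\{1,\varepsilon/\ln N\}$ for all $\varepsilon$ and $N$. As $\varepsilon\to\infty$, uniformly in $N$, the excess equals $(1+o(1))\Gamma(\theta)$, where $\Gamma$ is the value of a control problem for bounded martingales. Forgetting therefore vanishes exactly at the threshold $\varepsilon\sim\ln N$. For two classes and $1\ll\varepsilon\ll\ln N$, the excess is asymptotic to $\frac{1+\ln2}{2}\,\varepsilon/\ln N$. The converse holds for every architecture, even with a trusted curator. The optimum is attained by a Neural ODE trained through gossip with no trusted party.

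## 1 Introduction

Bayram, Belabbas and Başar [1] study a network in which each agent holds one private sample. The agents teach a shared Neural ODE in turn. An agent that has taught becomes *protected*, and Tuning without Forgetting [2] keeps its sample memorized. Their concern is that a model which goes on being shared also goes on exposing its old samples. Their differential privacy (DP) bound covers the gradients that an agent releases while teaching. The sample is then reused in every later projection, and for that phase they prove only non-identifiability statements.

This leaves a basic question. *If one privacy budget must cover the entire training history, how much forgetting is unavoidable?* Exact memorization is incompatible with DP [3]. For a single release, however, approximate memorization costs a budget independent of $N$. We show that sequential release changes this, and we find the resulting trade-off.

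The paper makes four contributions.

- We determine the optimal trade-off between privacy and forgetting, up to constants for every budget and with the exact leading term as the budget grows (Theorem 1).
- For every data distribution and bounded loss, we bound the area under the forgetting curve on a logarithmic age axis (Theorem 2). This identifies the monotone forgetting curves that a fixed budget can sustain (Corollary 2).
- We attain the optimal trade-off with a gossip algorithm that is private against every participating agent (Propositions 2 and 3).
- We show that private links are necessary for this (Proposition 4).

Algorithms for private continual learning appear in [4, 5]. Feldman [3] bounds memorization by a single private model. DP under continual observation and the tree mechanism were introduced in [6, 7], and tight lower bounds for continual counting were obtained recently [8, 9]. The closest converse results are the logarithmic mistake bounds for private online learning [10, 11]; see also [12]. These works give orders of growth for counting errors or mistakes. To our knowledge, neither the optimal retention of an individual sample nor the constants found here were known.

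We use several earlier ideas. Testing against the Hilbert matrix, which already gives the converse of order $\varepsilon/\ln N$ for small $\varepsilon$, follows the discrepancy bound in [13]. For the sharp constant we combine Zygmund's exponential estimate [14] with Riesz's rising sun decomposition [15]. Recursions over time scales appear in [10] and, with a variance potential, in [12]. Our algorithm uses the tree of [6, 7] and the masks of [16, 17].

## 2 Preliminaries

There are $N\ge3$ agents on a graph $G$. Agent $q$ holds $z^q=(x^q,y^q)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^{\bar n}$ is finite, $|\mathcal X|\ge N$, and $\mathcal Y=\{0,\dots,C-1\}$ with addition modulo $C$. The number of classes $C\ge2$ is fixed, and $p=1/C$ is the chance level. We write $[J]=\{1,\dots,J\}$ and $H_B=\sum_{i=1}^B1/i$, with $H_0=0$.

**Neural ODE Model:** As in the experiments of [1], the input is padded with zeros to dimension $n\ge\bar n+C$ and evolves by
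$$\dot x(t)=\tanh\big(W(t)x(t)+b(t)\big),\qquad t\in[0,1].$$
The control is $u=(W,b)$, the endpoint is $\varphi(u,x)$, and $R$ reads the last $C$ coordinates. The predicted label is the index of the largest coordinate of $R\varphi(u,x)$, with a fixed rule for ties.

**Lemma 1.** *There is $c>0$, depending on $\mathcal X$ and $C$, such that each $h:\mathcal X\to\mathcal Y$ has a control $u$ with $R\varphi(u,x)=c\,e_{h(x)}$ for all $x\in\mathcal X$.*

*Proof.* Choose $w$ so that the numbers $w\cdot x$ are distinct. Place one threshold $b_i$ below them and one in each gap. The functions $\operatorname{sign}(w\cdot x-b_i)$ form a basis of $\mathbb R^{\mathcal X}$, and hence so do $\tanh(\lambda(w\cdot x-b_i))$ for large $\lambda$.

Expand each coordinate of $c\,e_{h(x)}$ in the latter basis, absorbing negative signs into $\tanh$. For small $c$, the coefficients sum to at most one for every $h$. Drive the corresponding output coordinate by each term for a time equal to its coefficient, with all other rows of $(W,b)$ zero. Use the zero control for the remaining time. $\square$

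**Sequential algorithms:** In round $k$, agent $k$ teaches, and a control $u^k$ with classifier $h_k$ is shared. We require only that the law of $(u^1,\dots,u^k)$ depend on $z^1,\dots,z^k$ alone. Secret memory and unlimited reuse of old samples are allowed. Put $U=(u^1,\dots,u^N)$. The algorithm is *$(\varepsilon,\delta)$-DP* if
$$\Pr\nolimits_D[U\in E]\le e^\varepsilon\Pr\nolimits_{D'}[U\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ differing in one sample. It is *$\varepsilon$-DP* if $\delta=0$.

**Retention:** The *retention* of an algorithm is the minimum of $\Pr[h_k(x^q)=y^q]$ over all $q\le k\le N$ and all datasets with distinct inputs. Let $A^*(N,\varepsilon,\delta)$ be the infimum over $\mathcal X$ of the supremum of the retention over $(\varepsilon,\delta)$-DP algorithms.

For comparison, suppose only $h_N$ were shared. Apply $(\varepsilon/2)$-randomized response to the first label of each observed input, and assign uniform labels elsewhere. This is $\varepsilon$-DP and has training accuracy $e^{\varepsilon/2}/(e^{\varepsilon/2}+C-1)$ on distinct inputs, for every $N$.

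## 3 Main Results

The trade-off is described by the following control problem.

**Definition 1.** For $\theta\in(0,1]$, a *$\theta$-plan* consists of

- a finitely valued martingale $m_1,\dots,m_J$ of probability vectors on $\mathcal Y$, of any length $J$;
- a uniform label $y$ independent of $m$;
- a random vector $a\in[0,1]^J$ with $\sum_ja_j\le\theta J$, which may depend on $y$ and on the whole path $m$.

We set
$$\Gamma(\theta)=\sup_{\theta\text{-plans}}\ \min_{j\in[J]}\ \mathbb E\big[a_j\,(1-m_j(y))\big].$$

The index $j$ represents a time scale, from coarse to fine. The vector $m_j$ records how often the model predicts each label at that scale when nobody intervenes. A teacher can afford to correct a fraction $\theta$ of the scales, and correcting scale $j$ gains $1-m_j(y)$.

**Theorem 1.** *Let $\theta=\min\{1,\varepsilon/\ln N\}$.*

*(i) There are $c_1,c_2>0$, depending only on $C$, such that for all $N$, all $\varepsilon>0$ and all $0\le\delta\le\theta$,*
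$$c_1\theta\le A^*(N,\varepsilon,\delta)-p\le c_2\theta .$$

*(ii) If $\varepsilon\to\infty$, $N$ varies arbitrarily and $\delta=o(\theta)$, then*
$$A^*(N,\varepsilon,\delta)-p=(1+o(1))\,\Gamma(\theta).$$

*In both parts, Algorithm 1 below attains the lower bound with $\delta=0$.*

The slopes of $\Gamma$ at both ends are explicit. For $r\in[0,1]$ put
$$\kappa(r)=\int_0^1\min\{1,r/\beta\}\,d\beta=r(1-\ln r),\qquad \kappa(0)=0 .$$

**Proposition 1.** *The function $\Gamma$ is continuous and nondecreasing, and*
$$(1-p)\theta\le\Gamma(\theta)\le\min\big\{\kappa(1-p)\,\theta,\ \ 1-p-(1-\kappa(p))(1-\theta)\big\}.$$
*Moreover,*
$$\lim_{\theta\to0}\frac{\Gamma(\theta)}\theta=\kappa(1-p),\qquad\lim_{\theta\to1}\frac{1-p-\Gamma(\theta)}{1-\theta}=1-\kappa(p).$$

Since $\kappa(p)<1$ and $A^*$ is monotone in $\varepsilon$, these two results give a sharp threshold.

**Corollary 1.** *As $N\to\infty$, $A^*(N,\varepsilon,0)\to1$ if and only if $\liminf\varepsilon/\ln N\ge1$. If $\varepsilon\to\infty$ and $\varepsilon=o(\ln N)$, then*
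$$A^*(N,\varepsilon,0)-\frac1C\ \sim\ \frac{C-1}{C}\Big(1+\ln\frac C{C-1}\Big)\frac{\varepsilon}{\ln N}.$$

The longer proofs are collected in Section 4.

### 3.1 Forgetting on Arbitrary Tasks

Theorem 1 concerns worst-case labels. The next result applies to every distribution, on any sample space.

Let $z^1,\dots,z^N,z$ be i.i.d., and let $g(u,z)\in[0,1]$ be any score. Define the memorization of sample $q$ at round $k$, and the average test loss, by
$$M(q,k)=\mathbb E\,g(u^k,z^q)-\mathbb E\,g(u^k,z),\qquad\ell=1-\frac1N\sum_{k=1}^N\mathbb E\,g(u^k,z).$$

**Theorem 2.** *There is an absolute constant $c$ such that every $(\varepsilon,\delta)$-DP sequential algorithm satisfies*
$$\frac1N\sum_{q\le k}\frac{M(q,k)}{k-q+\frac12}\le\min\big\{\pi(e^\varepsilon-1),\ \kappa(\ell)\,\varepsilon+2\ln(2+\varepsilon)+c\big\}+2\delta(3+\ln N).$$

By Theorem 1, the coefficient $\kappa(\ell)$ is optimal at $\ell=1-1/C$ for every $C$.

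**Corollary 2.** *Fix $\varepsilon>0$ and a nonincreasing $r:\{0,1,\dots\}\to[0,1]$. The following are equivalent.*

*(a) There is $c>0$ such that, for all $N$ and $\mathcal X$, some $\varepsilon$-DP algorithm has $\Pr[h_k(x^q)=y^q]\ge p+c\,r(k-q)$ for all $q\le k$ and all datasets with distinct inputs.*

*(b) $\sum_{i\ge0}r(i)/(i+1)<\infty$.*

Thus a private memory can fade like $(\ln\text{age})^{-1.01}$, but not like $(\ln\text{age})^{-1}$.

### 3.2 An Optimal Gossip Algorithm

The algorithm takes a discrete version of a plan as input. A *scheme* consists of

- a random set $\Lambda\subset[J]$ of at most $K$ active levels;
- a finitely valued sequence $m_1,\dots,m_J$ of probability vectors that is a martingale given $\Lambda$;
- a uniform label $y$ independent of $(\Lambda,m)$;
- a random set $S\subset\Lambda$ with $|S|\le d$.

Its *gain* at level $j$ is $\gamma_j=\mathbb E[\mathbf 1\{j\in S\}(1-m_j(y))]$.

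Fix $B\ge2$ with $B^J>N$, and fix $\rho,s\in(0,1)$. We use the complete $B$-ary tree with its root at level $1$ and its leaves $0,\dots,B^J-1$ at level $J+1$.

**Algorithm 1 (Martingale Gossip Learning).**

*Public setup, independently for each $x\in\mathcal X$:*

1. Draw $\Lambda$ and a uniform shift $\sigma(x)\in\mathcal Y$.
2. Going down the tree, give each node at level $j\le J$ an independent draw from the conditional law of $m_j$, given $\Lambda$ and given that $m_1,\dots,m_{j-1}$ are the values of its ancestors.
3. Give each leaf a *default label*, drawn from the value of its parent.

A *slot* is a triple $(x,w,c)$, where $c\in\mathcal Y$ and $w$ is a node whose parent lies at an active level for $x$. Agents 1 and 2 each secretly mark every slot independently with probability $\rho$. These are the *noise marks*.

*Round $k=1,\dots,N$:*

4. Teacher $k$ secretly abstains with probability $1-s$. Otherwise it sets $c=y^k+\sigma(x^k)$ and reads $\Lambda$ and $m$ along the path to leaf $k-1$ in the tree of $x^k$. It draws $S$ from its conditional law given $(\Lambda,m,y=c)$. For each $j\in S$, it secretly marks $(x^k,w,c)$, where $w$ is the node at level $j+1$ of this path.
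5. A slot is *live* if its node is an earlier sibling of a node on the path to leaf $k$. For each newly live slot, the agents compute by gossip whether anyone has marked it.
6. For each $x$, let $h_k(x)+\sigma(x)$ be the smallest label in a marked live slot of $x$. If there is none, use the default label of leaf $k$. Share the control for $h_k$ given by Lemma 1.

All leaves below a live node precede $k$, so no later teacher can mark its slots. The algorithm is therefore sequential.

**Proposition 2.** *Suppose $2\rho BCK\le1$. Algorithm 1 is $\varepsilon$-DP with*
$$e^\varepsilon=1+\frac{s}{1-s}\,\rho^{-d}. \tag{1}$$
*If the inputs are distinct, $q\le k$, and the last common ancestor of leaves $q-1$ and $k$ is at level $j$, then*
$$\Pr[h_k(x^q)=y^q]\ge p+s(1-2\rho BCK)\,\gamma_j. \tag{2}$$

The default predictions contain no data, yet their law matters. With uniform defaults, a correction gains $1-p$. With martingale defaults, the teacher can choose the scale at which the model is most often wrong, and this raises the gain to nearly $\kappa(1-p)$.

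### 3.3 Privacy against the Participating Agents

As in [1], the agents are honest but curious and do not collude. Each edge of $G$ is a private channel. Step 5 is carried out for each slot by masked summation in $\mathbb R/\mathbb Z$ [16, 17]:

- An agent's input is uniform if it has marked the slot, and zero otherwise.
- Each edge carries a fresh uniform mask, added by one endpoint and subtracted by the other.
- The masked inputs are flooded through $G$ and summed.

Almost surely, the sum is nonzero exactly when the slot is marked.

**Proposition 3.** *Suppose $G$ stays connected after any one vertex is deleted. Then each agent's entire view is $\varepsilon$-DP with respect to every other agent's sample, with $\varepsilon$ as in (1).*

*Proof.* Fix an observer $i$, its own randomness and incident masks, and all inputs. The masks on a spanning tree of $G-i$ make the other masked inputs uniform subject to their sum. The view thus depends on the other inputs only through their sum. That sum is zero if no other agent marked the slot, and uniform otherwise.

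Hence the view can be simulated from the observer's own data, the public setup, and the union of the other agents' marks. This union includes the noise marks of agent 1 or agent 2. The proof of Proposition 2 shows that any such union is $\varepsilon$-DP. $\square$

Call a protocol *public* if the agents have independent private coins, all messages are broadcast, and the controls are functions of the transcript. The next bound is a second-moment argument of the kind used in local privacy; compare [18].

**Proposition 4.** *A public protocol with an $\varepsilon$-DP transcript has retention at most $p+\sinh(\varepsilon/2)/\sqrt N+N^2/|\mathcal X|$.*

*Proof.* Take i.i.d. samples with the uniform law $\mu$. Their inputs are distinct except with probability at most $N^2/|\mathcal X|$. Let $\Pi$ be the transcript, let $z=(x,y)$ be a fresh sample, and put $L_q=\Pr[z^q=z\mid\Pi,z]/\mu(z)$. Then $e^{-\varepsilon}\le L_q\le e^\varepsilon$ and $\mathbb EL_q=1$, so
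$$\operatorname{Var}L_q\le(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2).$$
The likelihood of $\Pi$ factors over the agents, so the samples remain independent given $\Pi$. This gives $\mathbb EL_qL_{q'}=1$ for $q\ne q'$. By Cauchy–Schwarz,
$$\sum_q\big(\Pr[h_N(x^q)=y^q]-p\big)=\mathbb E\Big[\big(\mathbf 1\{h_N(x)=y\}-\tfrac12\big)\sum_q(L_q-1)\Big]\le\sqrt N\sinh(\varepsilon/2).\quad\square$$

For large $\mathcal X$ and $\varepsilon=\theta\ln N$ with fixed $\theta<1$, public protocols therefore fall to chance, while private gossip retains $p+\Gamma(\theta)-o(1)$.

## 4 Proofs

**Proof of Proposition 1.** Clearly $\Gamma$ is nondecreasing. Scaling $a$ down shows that $\Gamma(\theta)/\theta$ is nonincreasing, so $\Gamma$ is continuous. The choice $a_j\equiv\theta$ gives the lower bound.

The sequences $m_j(y)$ and $1-m_j(y)$ are $[0,1]$-valued martingales with means $p$ and $1-p$. Integrating Doob's maximal inequality gives
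$$\mathbb E\max_jm_j(y)\le\kappa(p),\qquad\mathbb E\max_j(1-m_j(y))\le\kappa(1-p). \tag{3}$$
The value of a plan is at most its average over $j$, which is
$$\frac1J\sum_j\mathbb E[a_j(1-m_j(y))]=1-p-\frac1J\sum_j\mathbb E[(1-a_j)(1-m_j(y))].$$
The left side is at most $\theta\kappa(1-p)$. The right side is at most $1-p-(1-\theta)(1-\kappa(p))$.

For the limits we use Moran's model [19]. Start with $L$ individuals of each label. At each step, choose a uniform ordered pair and let the first copy the label of the second. The frequency vectors $\xi_1,\xi_2,\dots$ form a martingale. Each coordinate moves by at most one grid step and is eventually absorbed at $0$ or $1$. By optional stopping, Doob's inequality for the infinite path is an equality at every grid level. Thus, for any $\eta>0$, we can choose $L$ and then $K$ so that $\xi_1,\dots,\xi_K$ attains both bounds in (3) within $\eta$.

Given $J$, draw an independent offset $o$ uniformly from $\{1-K,\dots,J-1\}$. Set $m_j=\xi_{j-o}$, with the index clipped to $[1,K]$. Let $i^*$ be the first minimizer of $\xi_i(y)$ over $i\in[K]$, and put
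$$\Lambda=\{o+1,\dots,o+K\}\cap[J],\qquad S=\{o+i^*\}\cap[J].$$
For each $j\in[J]$, exactly one offset satisfies $o+i^*=j$. This scheme therefore has $d=1$ and
$$\gamma_j\ge\frac{\kappa(1-p)-\eta}{J+K-1}\qquad\text{for all }j\in[J]. \tag{4}$$
Taking $a=\mathbf 1_S$ gives a $(1/J)$-plan. The first limit follows from monotonicity by letting $J\to\infty$ and then $\eta\to0$.

For the second limit, let $i^*$ be the first maximizer and take $a=1-\mathbf 1_S$. When $S$ is empty, reset $a_j=1-1/J$ for all $j$. This is a $(1-1/J)$-plan. The set $S$ is empty with probability $(K-1)/(J+K-1)$, so the value of the plan is at least
$$1-p-\frac{1-\kappa(p)+\eta}{J+K-1}-\frac K{J^2}.$$
The same limiting argument applies. $\square$

**Proof of Proposition 2.** *Privacy.* Consider the union of the marks of any set of agents that includes $q$ and at least one noise holder. Condition on the public setup and on all marks except the teaching marks of $q$ and one set of noise marks.

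Let $\nu$ be the law of the union when $q$ abstains. Under $\nu$, slots are marked independently, each with probability $\rho$ or $1$. Forcing at most $d$ given slots to be marked produces a law bounded by $\rho^{-d}\nu$. Hence, for every value of $z^q$, the law of the union lies between $(1-s)\nu$ and $(1-s+s\rho^{-d})\nu$. The ratio of these bounds is (1). The controls are functions of the full union and the setup.

*Retention.* No other teacher marks a slot of $x^q$. The shifted label $c=y^q+\sigma(x^q)$ is uniform and independent of the trees and the noise. Without the teaching marks of $q$, the prediction would therefore be correct with probability exactly $p$.

Those marks all carry the label $c$, so they never spoil a correct prediction. They repair an incorrect one whenever the following four events occur:

- agent $q$ does not abstain;
- no live slot of $x^q$ has a noise mark;
- $j\in S$, so that a slot marked by $q$ is live at round $k$;
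- the default label of leaf $k$ differs from $c$.

The first event has probability $s$ and is independent of the rest. There are at most $BCK$ live slots of $x^q$, so the second has probability at least $1-2\rho BCK$ given the setup and $S$.

Finally, condition on $\Lambda$, $c$, $S$ and the values $m_1,\dots,m_J$ on the path to leaf $q-1$. The path to leaf $k$ branches off at level $j$. By the martingale property, its default label has conditional law $m_j$. The last two events thus have joint probability $\gamma_j$, which proves (2). $\square$

Both converse proofs compare a training sample with a fresh one.

**Lemma 2.** *Let $z^1,\dots,z^N,z$ be i.i.d., and let $q$ be an independent random index. Let $P$ be the law of $(q,U,z^q)$ and $Q$ the law of $(q,U,z)$. For an $(\varepsilon,\delta)$-DP sequential algorithm,*
$$P(E)\le e^\varepsilon Q(E)+\delta,\qquad Q(E)\le e^\varepsilon P(E)+\delta .$$
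*Every function of $q$, the third coordinate and $u^1,\dots,u^{q-1}$ has the same law under $P$ and $Q$.*

*Proof.* Exchanging $z^q$ and $z$ shows that $Q$ is also the law of $(q,U',z^q)$, where $U'$ is the output after $z^q$ is replaced by $z$. Condition on $q$ and on all samples. Privacy gives the inequalities, and sequentiality gives the last claim. $\square$

Below, $z$ denotes the third coordinate under either law. For $\psi\in[0,1]^N$ define
$$Y_q(\psi)=\sum_{k=1}^N\frac{\psi_k}{k-q+\frac12}.$$
Hilbert's inequality states that the matrix $\big(1/(k-q+\frac12)\big)$ has operator norm at most $\pi$; see [13, Claim 2]. Together with a direct summation, it gives
$$\frac1N\sum_q|Y_q(\psi)|\le\pi,\qquad|Y_q(\psi)|\le3+\ln N. \tag{5}$$
The next lemma is a discrete form of Zygmund's estimate [14].

**Lemma 3.** *For $\psi\in[0,1]^N$ and $v>1$, at most $c_0Nve^{-v}$ indices $q\in[N]$ satisfy $Y_q(\psi)>v$, where $c_0$ is absolute.*

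*Proof.* For $\operatorname{Im}\zeta>0$, let $F(\zeta)=\sum_k\psi_k\int_{k-1}^k(\tau-\zeta)^{-1}d\tau$. Then $0\le\operatorname{Im}F\le\pi$. For $x\in[q-1,q]$ we have $\operatorname{Re}F(x+\mathrm i)=Y_q(\psi)+O(1)$, because the coefficients of $\psi_k$ differ by $O(1/(1+(k-q)^2))$.

For $0<\lambda<1$, the function $\operatorname{Re}e^{\lambda(F-\mathrm i\pi/2)}$ is bounded and harmonic on $\operatorname{Im}\zeta\ge1$. It is at least
$$\cos(\lambda\pi/2)\,e^{\lambda\operatorname{Re}F}\ge(1-\lambda)e^{\lambda\operatorname{Re}F}.$$
Apply Poisson's formula for this half-plane at $N/2+\mathrm i(N+1)$. There $|F|\le1$, and the Poisson kernel is at least $4/(5\pi N)$ on $[0,N]+\mathrm i$. Hence $\frac1N\sum_qe^{\lambda Y_q(\psi)}=O(1/(1-\lambda))$. Take $\lambda=1-1/v$ and apply Markov's inequality. $\square$

**Proof of Theorem 2.** Take $q$ uniform on $[N]$ in Lemma 2. Put $g_k=g(u^k,z)$ and $Y=Y_q(g)$. The terms with $k<q$ have equal means under $P$ and $Q$. The left side of the theorem is therefore $\mathbb E_PY-\mathbb E_QY$.

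Apply Lemma 2 to the level sets of the positive and negative parts of $Y$. With (5), this gives
$$\mathbb E_PY-\mathbb E_QY\le(e^\varepsilon-1)\mathbb E_Q|Y|+2\delta(3+\ln N).$$
Since $\mathbb E_Q|Y|\le\pi$, the first bound follows. We prove the second in three steps.

*Step 1: a pointwise comparison.* Let
$$\nu_q=\min_{1\le i<q}\frac1i\sum_{k=q-i}^{q-1}g_k,\qquad\nu_1=1,$$
be the smallest average score over a window ending just before round $q$. For $\alpha\in[0,1)$ and $0\le k\le N$, set
$$T_k=\sum_{i\le k}(g_i-\alpha),\qquad T_k^*=\max_{0\le i\le k}T_i,\qquad D_k=T_k-T_k^*\le0 .$$
The numbers $\psi^\alpha_k=(T^*_k-T^*_{k-1})/(1-\alpha)$ lie in $[0,1]$, and
$$g_k=\alpha+(1-\alpha)\psi_k^\alpha+D_k-D_{k-1}. \tag{6}$$
Moreover, $D_{q-1}=0$ if and only if $\nu_q\ge\alpha$.

Write $w_k=1/(k-q+\frac12)$. Since $D_0=0$, summation by parts gives
$$\sum_{k=1}^N(D_k-D_{k-1})w_k=\sum_{k=1}^{N-1}D_k(w_k-w_{k+1})+D_Nw_N .$$
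Every coefficient on the right is positive, except that of $D_{q-1}$. Consequently
$$\nu_q\ge\alpha\quad\Longrightarrow\quad Y_q(g)\le\alpha Y_q(\mathbf 1)+(1-\alpha)Y_q(\psi^\alpha). \tag{7}$$

*Step 2: the mean of $\nu_q$.* If $\nu_q<\alpha$, then $D_{q-1}<0$, and so $\psi^\alpha_{q-1}=0$. Summing (6) over $k$ and using $D_N\le0$, we get
$$(1-\alpha)\,\#\{q:\nu_q<\alpha\}\le(1-\alpha)\sum_k(1-\psi^\alpha_k)\le\sum_k(1-g_k).$$
Under $Q$, the index $q$ is independent of $g$. Hence $Q(1-\nu_q>\beta)\le\ell/\beta$ for $0<\beta\le1$. The variable $\nu_q$ uses only controls shared before round $q$, so Lemma 2 gives
$$\mathbb E_P(1-\nu_q)=\mathbb E_Q(1-\nu_q)\le\kappa(\ell). \tag{8}$$

*Step 3: change of measure.* Put $L=\lceil2+\varepsilon\rceil$ and $v_0=\varepsilon+2\ln(2+\varepsilon)>1$. Let $V$ be the maximum of $Y_q(\psi^\alpha)$ over the grid $\alpha\in\{0,1/L,\dots,1-1/L\}$. Lemmas 2 and 3 give $P(V>v)\le c_0Lve^{\varepsilon-v}+\delta$ for $v>1$. As $V\le3+\ln N$,
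$$\mathbb E_P(V-v_0)_+\le\frac{c_0L(v_0+1)}{(2+\varepsilon)^2}+\delta(3+\ln N)=O(1)+\delta(3+\ln N).$$
Apply (7) with the largest grid point $\alpha\le\nu_q$. This yields
$$Y\le|Y_q(\mathbf 1)|+(1-\nu_q+1/L)\,v_0+(V-v_0)_+ .$$
By (5) and (8), $\mathbb E_PY\le\kappa(\ell)v_0+O(1)+\delta(3+\ln N)$. Since $\kappa(\ell)\le1$ and $|\mathbb E_QY|\le\pi$, the second bound follows. $\square$

When $\varepsilon$ is proportional to $\ln N$, we extract a plan from an arbitrary algorithm.

**Lemma 4.** *If $N\to\infty$, $\varepsilon/\ln N\to\theta\in(0,1)$ and $\delta\to0$, then $\limsup A^*(N,\varepsilon,\delta)\le p+\Gamma(\theta)$.*

*Proof.* Take $|\mathcal X|=N^3$ and a sequence of private algorithms whose retention tends to some $A$. For i.i.d. uniform samples, $\Pr[h_k(x^q)=y^q]\ge A-o(1)$ uniformly over $q\le k$.

Fix $0<\eta<(1-\theta)/2$. Fix $B$ so large that $1/H_B\le\eta$ and $\ln(7H_B)\le\eta H_B/2$. Put $J=\lfloor\log_BN\rfloor$, which tends to infinity. Arrange the rounds $1,\dots,B^J$ as the leaves of a $B$-ary tree. In Lemma 2, take $q$ uniform on these rounds and write $z=(x,y)$.

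Let $v_j$ be the ancestor of $q$ at level $j\in[J]$, and let $i_j\in[B]$ be the index of its child containing $q$. Define:

- $m_j$, the empirical distribution of $h_k(x)$ over the rounds below $v_j$;
- $b_j(i)$, the fraction of rounds below the $i$th child of $v_j$ with $h_k(x)=y$;
- $n_j$, the first $i$ with $|b_j(i)-b_j(1)|>\eta$, or $B+1$ if there is none.

These are measurable with respect to $\mathcal F_j=\sigma(U,z,i_1,\dots,i_{j-1})$. Under $Q$, the index $i_j$ is uniform given $\mathcal F_j$. Hence, under $Q$, $m$ is a martingale, and it is independent of the uniform label $y$.

Call level $j$ *regular* if $1<i_j\le n_j$. On a regular level put
$$\beta_j=b_j(1),\qquad d_j=\max\{n_j-i_j-1,0\},\qquad a_j=1-H_{d_j}/H_B .$$
On other levels put $\beta_j=1$ and $a_j=0$. Regularity can be decided from the children preceding $i_j$. By Lemma 2, the vector $\beta$ therefore has the same law under $P$ and $Q$.

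*Step 1: retention forces a gain at each level.* Let $Z_j=\sum_{i>i_j}b_j(i)/(i-i_j)$. All rounds in this sum come after $q$. Since $\frac1B\sum_{i=0}^{B-1}H_i=H_B-1$, we have
$$\mathbb E_PZ_j\ge(A-o(1))(H_B-1).$$
On a regular level, the first $d_j$ terms have $b_j(i)\le\beta_j+\eta$. Thus
$$Z_j\le(\beta_j+\eta)H_{d_j}+H_B-H_{d_j}\le H_B\big(\beta_j+a_j(1-\beta_j)+\eta\big).$$
The last bound on $Z_j$ also holds on the other levels, where $\beta_j=1$. So, uniformly in $j$,
$$\mathbb E_P[\beta_j+a_j(1-\beta_j)]\ge A-2\eta-o(1). \tag{9}$$

*Step 2: privacy enforces the budget.* Given $\mathcal F_j$, each value of $d_j$ arises from at most two regular values of $i_j$. Using $e^{H_B}\le eB$ and $e^{-H_d}\le1/(d+1)$, we obtain
$$\mathbb E_Q\big[e^{H_Ba_j}\mid\mathcal F_j\big]\le1+2eH_B\le7H_B .$$
Iterating this bound and applying Markov's inequality gives
$$Q\Big(\sum_ja_j>(\theta+\eta)J\Big)\le e^{-(\theta+\eta/2)JH_B}.$$
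Since $\ln N\le(J+1)H_B$, we have $\varepsilon\le(\theta+o(1))JH_B$. By Lemma 2, the event above has $P$-probability $o(1)$. Redefine $a=0$ on it. Then (9) remains valid, and $\sum_ja_j\le(\theta+\eta)J$ always.

*Step 3: $\beta$ tracks the martingale.* If $i_j>1$ and $n_j=B+1$, then $|\beta_j-m_j(y)|\le\eta$. Hence
$$\mathbb E_Q|\beta_j-m_j(y)|\le\eta+1/B+Q(n_j\le B).$$
If $n_j\le B$, two children differ by more than $\eta$, so $\operatorname{Var}_Q(b_j(i_j)\mid\mathcal F_j)\ge\eta^2/(2B)$. The variables $b_j(i_j)-m_j(y)$ are the increments of a $[0,1]$-valued martingale, so their variances sum to at most one. Therefore $\sum_jQ(n_j\le B)\le2B/\eta^2$.

Discard the at most $2B/\eta^3$ levels with $Q(n_j\le B)>\eta$. On every remaining level, $\mathbb E_Q|\beta_j-m_j(y)|\le3\eta$.

*Step 4: the plan.* Under $Q$, draw $\tilde a$ from the $P$-conditional law of $a$ given $\beta$. The two laws of $\beta$ agree, so $(\beta,\tilde a)$ has the $P$-law of $(\beta,a)$. The map $\beta_j\mapsto\beta_j+\tilde a_j(1-\beta_j)$ is $1$-Lipschitz. By (9) and Step 3, every remaining level satisfies
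$$p+\mathbb E[\tilde a_j(1-m_j(y))]\ge A-5\eta-o(1).$$
A subsequence of a martingale is a martingale, and only boundedly many levels were discarded. For large $N$, the remaining levels thus form a $(\theta+2\eta)$-plan. Hence $A\le p+\Gamma(\theta+2\eta)+5\eta$. Let $\eta\to0$. $\square$

**Proof of Theorem 1.** *Upper bounds.* Apply Theorem 2 to uniform samples, with $g$ the indicator of correct classification. Then $\ell=1-p$. An algorithm with retention $A$ has $M(q,k)\ge A-p-N^2/|\mathcal X|$ for all $q\le k$. Also,
$$\frac1N\sum_{q\le k}\frac1{k-q+\frac12}\ge1+\frac1N\sum_{i=0}^{N-1}\frac{N-i}{i+1}\ge H_N\ge\ln N .$$
Letting $|\mathcal X|\to\infty$ gives
$$A^*-p\le\frac{\min\{\pi(e^\varepsilon-1),\ \kappa(1-p)\,\varepsilon+2\ln(2+\varepsilon)+c\}}{\ln N}+O(\delta). \tag{10}$$
The numerator is $O(\varepsilon)$ for all $\varepsilon>0$. Together with $A^*\le1$, this proves the upper bound in (i).

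For (ii), it suffices to treat subsequences along which $\theta\to\theta_0\in[0,1]$. If $\theta_0=0$, use (10) and Proposition 1. If $0<\theta_0<1$, use Lemma 4. If $\theta_0=1$, use $A^*\le1$ and $\Gamma(1)=1-p$.

*Lower bound in (ii) when $\theta_0=0$.* Fix a small $\eta>0$ and use the scheme in (4), whose $K$ does not depend on $J$. Choose
$$B=\lfloor e^{(1-\eta)\varepsilon}\rfloor,\qquad J=\lfloor\log_BN\rfloor+1,\qquad\rho=\frac\eta{2BCK},\qquad s=1-\eta .$$
The budget in (1) is $(1-\eta)\varepsilon+O(1)$, which is eventually below $\varepsilon$. Since $J\sim1/((1-\eta)\theta)\to\infty$, (2) and (4) give
$$A^*-p\ge(1-\eta)^3\big(\kappa(1-p)-\eta-o(1)\big)\theta .$$
Let $\eta\to0$.

*Lower bound in (ii) when $\theta_0>0$.* Fix $0<\theta_1<\theta_0$ and a $\theta_1$-plan of value at least $\Gamma(\theta_1)-\eta$. Repeating every level the same number of times preserves its value. We may therefore assume $d:=\lceil\theta_1J\rceil<\theta_0J$.

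The polytope $\{a\in[0,1]^J:\sum_ja_j\le d\}$ has only $0/1$ vertices. So $a$ can be rounded to a random set $S$ with $|S|\le d$ and $\Pr[j\in S\mid m,y,a]=a_j$. Take
$$\Lambda=[J],\qquad K=J,\qquad B=\lfloor N^{1/J}\rfloor+1,\qquad\rho=\frac{\eta}{2BCK},\qquad s=1-\eta .$$
Since $\theta\ln N\le\varepsilon$, the budget in (1) is at most
$$\frac dJ\ln N+O(1)\le\frac{d}{J\theta}\,\varepsilon+O(1),$$
which is eventually below $\varepsilon$. By (2), $A^*-p\ge(1-\eta)^2(\Gamma(\theta_1)-\eta)$. Let $\eta\to0$ and $\theta_1\to\theta_0$.

*Lower bound in (i).* By (ii) and Proposition 1, there is $\varepsilon_0$, depending only on $C$, such that $A^*-p\ge(1-p)\theta/2$ for all $\varepsilon\ge\varepsilon_0$ and all $N$.

For $\varepsilon<\varepsilon_0$, take $B=2$, $J=\lfloor\log_2N\rfloor+1$ and $\rho=1/(8C)$. Let every $m_j$ be uniform, and let $S=\Lambda$ be a uniformly random singleton. Choose $s$ so that $s/(1-s)=\rho(e^\varepsilon-1)$. Then (1) holds, and $s\ge c'\varepsilon$ for some $c'>0$ depending only on $C$. By (2), $A^*-p\ge s(1-p)/(2J)\ge c_1\theta$. $\square$

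**Proof of Corollary 2.** Assume (a). Theorem 2, with uniform samples and $|\mathcal X|\to\infty$, bounds $\sum_{i<N}(1-i/N)\,r(i)/(i+\frac12)$ uniformly in $N$. This gives (b).

Assume (b), and suppose $r(0)>0$, since otherwise (a) is trivial. By Cauchy condensation, $\Sigma=\sum_{l\ge0}r(\lfloor2^{l-1}\rfloor)$ is finite. Put $L=\lceil\log_2N\rceil$. Use the last construction above with $J=L+2$ and two changes.

First, activate level $J-l$ with probability proportional to $r(\lfloor2^{l-1}\rfloor)$, for $0\le l\le L$. Second, replace every leaf index $i$ in Steps 4–6 by $i+\tau$, where $\tau$ is public and uniform on $\{0,\dots,2^{L+1}-1\}$. The proof of Proposition 2 applies unchanged for each $\tau$.

For $q\le k$, let $l=\lceil\log_2(k-q+1)\rceil$. The leaves $q-1+\tau$ and $k+\tau$ have their last common ancestor at level $J-l$ with probability $(k-q+1)/2^{l+1}\ge1/4$. Since $\lfloor2^{l-1}\rfloor\le k-q$, (2) gives an excess over chance of at least $s(1-p)\,r(k-q)/(8\Sigma)$. This is (a). $\square$

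## 5 Numerical Values

The two tasks in [1] have two and ten classes. The table evaluates our formulas for these cases; it does not report experiments.

| Classes $C$ | Slope of $\Gamma$ at $0$ | Slope of $\Gamma$ at $1$ | $\varepsilon/\ln N$ necessary for 99% retention as $N\to\infty$ |
|---|---|---|---|
| 2 | 0.847 | 0.153 | at least 0.934 |
| 10 | 0.995 | 0.670 | at least 0.985 |

## 6 Conclusion and Future Work

We have determined how much a sequentially shared model must forget under one privacy budget. Retention above chance has order $\min\{1,\varepsilon/\ln N\}$. For growing budgets its leading term is $\Gamma$, and gossip without a trusted party attains it.

Three questions remain open. For bounded $\varepsilon$, we have the order of the trade-off but not its constant. Between its endpoints, $\Gamma$ is given by a variational formula, and we know no closed form. Finally, Algorithm 1 treats inputs separately, so its cost grows with $|\mathcal X|$ and it does not generalize to unseen inputs. It would be useful to approach the bound of Theorem 2 with gradient-based training.
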